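# A SHORT PROOF OF THE LIPTSER–SPOKOINY DEVIATION BOUND FOR VECTOR MARTINGALES

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60E15; Secondary 60G42, 60G44, 62M10.

*Key words and phrases.* vector martingale, self-normalization, method of mixtures, autoregression, linear diffusion.

ABSTRACT. Let $M_t$ be a vector martingale which is continuous or has conditionally Gaussian increments. Liptser and Spokoiny bounded the probability that $|z^*\langle M\rangle_T^{-1}M_T|>\lambda\sqrt{z^*\langle M\rangle_T^{-1}z}$ while the matrix $\langle M\rangle_T$ satisfies three regularity conditions. We prove their bound by applying Markov's inequality to one integral of the exponential supermartingale. The argument needs no discretization and no preliminary scalar result. It gives the scalar, coordinate and coordinate free forms together, with smaller constants.

## 1. INTRODUCTION. ESTIMATION WITH A RANDOM DESIGN

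Consider the regression $Y_t=X_t^*\theta+\varepsilon_t$, $t=1,\dots,T$, with an unknown $\theta\in\mathbb R^p$ and independent standard normal errors. A star denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Put
$$M=\sum_{t=1}^T X_t\varepsilon_t,\qquad V=\sum_{t=1}^T X_tX_t^*.$$
When $V$ is invertible, the maximum likelihood estimate (MLE) has error $\widehat\theta-\theta=V^{-1}M$. For a nonrandom design this error has law $\mathcal N(0,V^{-1})$, so every unit vector $z$ satisfies
$$\boldsymbol P\left(|z^*V^{-1}M|>\lambda\sqrt{z^*V^{-1}z}\right)\le 2e^{-\lambda^2/2},\qquad\lambda>0.\tag{1.1}$$
This reasoning breaks down when the design depends on the past observations, as in the two examples treated by Liptser and Spokoiny (2000).

*Example* 1.1 (Autoregression). Take $X_t=(Y_{t-1},\dots,Y_{t-p})^*$ with zero initial values. Then $M$ is the terminal value of a martingale with conditionally Gaussian increments. Its predictable quadratic variation $V$ is random and depends on the same noise.

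*Example* 1.2 (Diffusion). Let $\mathrm dY_t=f_t^*\theta\,\mathrm dt+\sigma_t\,\mathrm dB_t$, where $B$ is a Wiener process. The processes $f_t\in\mathbb R^p$ and $\sigma_t>0$ are observed and predictable, and $\sigma_t^{-2}\|f_t\|^2$ is locally integrable. The error of the MLE is again $V^{-1}M$, now with
$$M=\int_0^T\sigma_t^{-1}f_t\,\mathrm dB_t,\qquad V=\int_0^T\sigma_t^{-2}f_tf_t^*\,\mathrm dt .$$

Liptser and Spokoiny showed that, on an event where $V$ is suitably regular, (1.1) survives in such models up to a polynomial factor in $\lambda$. Their proof has two stages. A scalar bound is obtained by cutting the range of the quadratic variation into geometric slices and tuning their ratio. The random direction $V^{-1}z$ is then rounded to the corners of a grid cell, and the scalar bound is summed over the grid. The scalar result is stated for general self-normalized pairs in de la Peña, Klass and Lai (2007, Theorem 2.2), and the slicing argument is reused by Fan and Wang (2018). We know of no other proof of the vector result.

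A different way to handle an unknown scale is the method of mixtures of Robbins and Siegmund (1970), developed by de la Peña, Klass and Lai (2004, 2007). In the scalar case these authors integrate the exponential supermartingale against weights close to $\mathrm dt/t$. In the vector case Gaussian weights give a bound for $M^*(V+\Gamma)^{-1}M$, with a fixed positive definite $\Gamma$, in terms of $\det(V+\Gamma)$; see also Abbasi-Yadkori, Pál and Szepesvári (2011). A single Gaussian weight does not give what is needed here: already for a scalar $V\in[b,bS]$ it costs a factor $\sqrt S$ instead of $\log S$. Another known device is to bound a uniform mixture from below by its part over a small body, at the cost of a ratio of volumes. It appears in Blum and Kalai (1999) and, for martingale bounds, in Lee, Yun and Jun (2024) and Ziemann (2024).

Our aim is to show that these ideas prove the Liptser–Spokoiny theorem in a few lines. We use the weight $\mathrm dt/t$ for the scale and a uniform weight on a hyperplane for the direction. The normalized direction $v$ below, its orthogonality property and the order of the radius $\delta$ come from Liptser and Spokoiny. Our contribution is to replace both stages of their proof by this one integral.

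Section 2 gives the proof and reads off their theorems. Section 3 returns to the examples.

## 2. DEVIATION BOUND FOR MARTINGALES

2.1. **The model in discrete and continuous time.** Let $(M_t)$ be a martingale in $\mathbb R^{d+1}$, $d\ge0$, with $M_0=0$ and predictable quadratic variation $\langle M\rangle_t$. We allow either of the following cases.

* Time is discrete and, given $\mathcal F_{t-1}$, the increment $M_t-M_{t-1}$ has law $\mathcal N(0,\langle M\rangle_t-\langle M\rangle_{t-1})$.
* Time is continuous and $(M_t)$ has continuous paths. Here a local martingale is enough.

For $\gamma\in\mathbb R^{d+1}$, the process $\exp(\gamma^*M_t-\frac12\gamma^*\langle M\rangle_t\gamma)$ is a positive supermartingale starting from one. In the first case this follows from the Gaussian moment generating function. In the second, Itô's formula shows that it is a positive local martingale.

Let $T$ be a fixed time or a finite stopping time, and write $M=M_T$, $V=\langle M\rangle_T$. Optional stopping at $T\wedge n$ and Fatou's lemma give
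$$\boldsymbol E\,Z(\gamma)\le1\quad\text{for all }\gamma\in\mathbb R^{d+1},\qquad\text{where } Z(\gamma)=\exp\left(\gamma^*M-\tfrac12\gamma^*V\gamma\right).\tag{2.1}$$
This is the only property of the martingale that we use. (If $T$ may be infinite, set $Z=0$ where $\langle M\rangle_T$ is infinite. Elsewhere $M_T$ exists as a limit, and everything below applies unchanged.)

2.2. **Bound for a fixed direction.** Fix a unit vector $z$. Where $V$ is nonsingular, define
$$w=z^*V^{-1}z,\qquad v=V^{-1}z/w .$$
Then $z^*v=1$ and $Vv=z/w$, so that
$$v-z\perp z,\qquad v^*Vv=1/w,\qquad h^*Vv=0\ \text{ for all }h\perp z.\tag{2.2}$$
Given constants $b>0$, $S\ge1$, $r\ge1$ and $R\ge0$, let
$$\mathfrak B=\left\{V\text{ is nonsingular},\quad b\le w^{-1}\le bS,\quad w\|V\|\le r,\quad\|v-z\|\le R\right\}.$$

**Theorem 2.1.** *Let a random vector $M\in\mathbb R^{d+1}$ and a random symmetric nonnegative definite matrix $V$ satisfy (2.1). Then, for every $\lambda\ge1$,*
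$$\boldsymbol P\left(|z^*V^{-1}M|>\lambda\sqrt w,\ \mathfrak B\right)\le e\,(2+\lambda\log S)\left(1+R\sqrt r\,\lambda\right)^d e^{-\lambda^2/2}.$$

*Proof.* At $\lambda=1$ the right side exceeds one, so let $\lambda>1$. The pair $(-M,V)$ also satisfies (2.1), and $z^*V^{-1}M=w\,v^*M$. It is therefore enough to bound the probability of $\mathcal E=\{v^*M>\lambda/\sqrt w\}\cap\mathfrak B$ by half of the right side.

Put $\delta=1/(\lambda\sqrt r)$ and $\ell=\log\frac{\lambda}{\lambda-1}\ge1/\lambda$. Let $\mathrm dy$ be Lebesgue measure on the $d$-dimensional space $z^\perp$, scaled to give the unit ball mass one (a unit point mass if $d=0$). Define
$$J=\int_{(\lambda-1)/\sqrt{bS}}^{\lambda/\sqrt b}\ \int_{\|y\|\le R+\delta}Z\bigl(t(z+y)\bigr)\,\mathrm dy\,\frac{\mathrm dt}{t}.$$
The domain is nonrandom, so (2.1) and Tonelli's theorem give $\boldsymbol EJ\le(\ell+\frac12\log S)(R+\delta)^d$.

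On $\mathcal E$, keep only the points $(t,y)$ with
$$t=s\sqrt w,\quad\lambda-1\le s\le\lambda,\qquad z+y=v+h,\quad h\perp z,\quad\|h\|\le\delta .$$
They lie in the domain because $b\le w^{-1}\le bS$ and $\|v-z\|\le R$, and their total mass is $\ell\delta^d$. At these points $t^2h^*Vh\le\lambda^2w\|V\|\delta^2\le1$. Hence, by (2.2),
$$\begin{aligned}\log Z\bigl(t(v+h)\bigr)&=t\,v^*M-\frac{t^2}{2w}-\frac{t^2}{2}h^*Vh+t\,h^*M\\
&\ge s\lambda-\frac{s^2}{2}-\frac12+t\,h^*M\ \ge\ \frac{\lambda^2}{2}-1+t\,h^*M,\end{aligned}$$
where the last step is $(\lambda-s)^2\le1$. Pairing $h$ with $-h$ shows that $e^{t\,h^*M}$ has average at least one over the ball $\|h\|\le\delta$. Thus $J\ge\ell\delta^de^{\lambda^2/2-1}$ on $\mathcal E$, and Markov's inequality yields
$$\boldsymbol P(\mathcal E)\le\left(1+\frac{\log S}{2\ell}\right)\left(1+\frac R\delta\right)^de^{1-\lambda^2/2}\le\frac e2\,(2+\lambda\log S)\left(1+R\sqrt r\,\lambda\right)^de^{-\lambda^2/2}.\qquad\square$$

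2.3. **Coordinate and coordinate free forms.** Let $d\ge1$ and $\rho>0$. Write $w_{ij}$, $0\le i,j\le d$, for the entries of $V^{-1}$, and $U_0$ for the first coordinate of $V^{-1}M$. Liptser and Spokoiny use the following two events, on which $V$ is understood to be nonsingular:
$$\mathfrak A=\left\{b\le w_{00}^{-1}\le bS,\quad w_{00}\|V\|\le r,\quad\max_{1\le k\le d}|w_{0k}/w_{00}|\le\rho\right\},$$
$$\mathfrak A_z=\left\{b\le w^{-1}\le bS,\quad w\|V\|\le r,\quad\sup_{\|y\|=1}|y^*V^{-1}z|/w\le\rho\right\}.$$
Their main result is the next statement (Theorems 2.2 and 2.3 in the preprint version of [8]).

**Corollary 2.1.** *In either model of Subsection 2.1, for all $b>0$, $S\ge1$, $\rho>0$, $r\ge1$ and $\lambda\ge\sqrt2$, each of the probabilities*
$$\boldsymbol P\left(|U_0|>\lambda\sqrt{w_{00}},\ \mathfrak A\right),\qquad\boldsymbol P\left(|z^*V^{-1}M|>\lambda\sqrt{z^*V^{-1}z},\ \mathfrak A_z\right)$$
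*is at most*
$$4e\log(4S)\left(1+2\rho\sqrt{rd}\,\lambda\right)^d\lambda\,e^{-\lambda^2/2}.$$

*Proof.* For $z=(1,0,\dots,0)^*$ we have $w=w_{00}$ and $v-z=(0,w_{01},\dots,w_{0d})^*/w_{00}$. So $\mathfrak A\subseteq\mathfrak B$ with $R=\rho\sqrt d$. On $\mathfrak A_z$ we have $\|v-z\|\le\|v\|\le\rho$ by (2.2), so $\mathfrak A_z\subseteq\mathfrak B$ with $R=\rho$. Apply Theorem 2.1 and note that $2+\lambda\log S\le2\lambda\log(4S)$. $\square$

The proof gives more than is stated. The factor $2\rho\sqrt{rd}$ can be replaced by $\rho\sqrt{rd}$ for $\mathfrak A$, and by $\rho\sqrt r$ for $\mathfrak A_z$.

2.4. **The scalar case.** For $d=0$ and $z=1$ we have $w=1/V$ and $v=z$. Theorem 2.1 with $r=1$, $R=0$ and $b^2,S^2$ in place of $b,S$ gives, for $\lambda\ge1$,
$$\boldsymbol P\left(|M|>\lambda\sqrt V,\ b\le\sqrt V\le bS\right)\le2e\,(1+\lambda\log S)\,e^{-\lambda^2/2}.$$
Since $2e<4\sqrt e$, this implies the scalar bound $4\sqrt e\,\lambda(1+\log S)e^{-\lambda^2/2}$ of Liptser and Spokoiny.

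2.5. **The ergodic case.** Suppose that $T^{-1}\langle M\rangle_T$ converges in probability, as $T\to\infty$, to a nonrandom nonsingular matrix $\overline V$. With $\overline w=z^*\overline V^{-1}z$, choose
$$b=\frac{T}{2\overline w},\qquad S=4,\qquad r=2\overline w\,\|\overline V\|,\qquad R=\|\overline V^{-1}z\|/\overline w .$$
The inequalities defining $\mathfrak B$ are strict at $V=T\overline V$, so $\boldsymbol P(\mathfrak B)\to1$. The restriction to $\mathfrak B$ in Theorem 2.1 can then be dropped at the cost of the vanishing term $\boldsymbol P(\mathfrak B^c)$. The main term does not depend on $T$.

## 3. STATISTICAL APPLICATIONS

Example 1.1 is a special case of the model
$$Y_t=f_t^*\theta+\sigma_t\varepsilon_t,\qquad t=1,2,\dots,\tag{3.1}$$
in which $f_t\in\mathbb R^p$ and $\sigma_t>0$ are determined by the past observations, $\boldsymbol E\,\sigma_t^{-2}\|f_t\|^2<\infty$, and $\varepsilon_t$ is standard normal and independent of the past. The MLE based on the data up to time $T$ has error $V^{-1}M$, where
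$$M=\sum_{t\le T}\sigma_t^{-1}f_t\varepsilon_t,\qquad V=\sum_{t\le T}\sigma_t^{-2}f_tf_t^*.$$
This pair falls under the first case of Subsection 2.1, and the pair of Example 1.2 under the second. Theorem 2.1 with $d=p-1$ therefore takes the following form.

**Theorem 3.1.** *Let $\widehat\theta$ be the MLE in model (3.1) or in Example 1.2, computed at a fixed time or a finite stopping time $T$. Let $z$ be a unit vector and $\mathfrak B$ the event of Subsection 2.2. Then, for every $\lambda\ge1$,*
$$\boldsymbol P\left(|z^*(\widehat\theta-\theta)|>\lambda\sqrt{z^*V^{-1}z},\ \mathfrak B\right)\le e\,(2+\lambda\log S)\left(1+R\sqrt r\,\lambda\right)^{p-1}e^{-\lambda^2/2}.$$

Taking a coordinate vector for $z$ and $R=\rho\sqrt{p-1}$ recovers the bound of Liptser and Spokoiny for one component of $\widehat\theta$.
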